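# Last-Iterate Analysis of the Hyperbolic Augmented Lagrangian Algorithm on Degenerate Convex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** The convergence theorem for the Hyperbolic Augmented Lagrangian Algorithm (HALA) assumes that the primal iterates converge to a feasible point. We analyze HALA without this assumption. We consider convex problems with Slater's condition and a nonempty compact optimal set, a fixed penalty parameter, and exactly solved subproblems, the first of which has a solution. We prove that the iterates are bounded, and that the objective error, the dual gap and the complementarity residual of the last iterate are $O(1/k)$. The whole primal sequence converges to a solution if the solution is unique or the data are real analytic. All limit points are optimal if the data are subanalytic. None of these results needs strict complementarity. Finally, we construct a convex problem with a Lipschitz gradient, and an initial multiplier, for which no primal limit point is feasible.

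**Keywords** Hyperbolic augmented Lagrangian · Convex problem · Last iterate · Convergence rate · Degeneracy · Analytic center

**Mathematics Subject Classification** 90C25 · 90C30 · 90C46 · 65K05

## 1 Introduction

This work concerns the convex problem
$$\min\{f(x)\mid g_i(x)\ge 0,\ i=1,\dots,m\},\tag{1.1}$$
where $f$ is convex and the $g_i$ are concave on $\mathbb R^n$.

Augmented Lagrangian methods go back to Hestenes [8] and Powell [14], and to Rockafellar [16] for convex problems with inequalities. Smooth nonquadratic penalties give smoother subproblems, but their primal iterates are harder to control. The classical results for the exponential multiplier method [18] and for nonlinear rescaling [13] concern averages of these iterates.

Mallma Ramirez, Maculan, Xavier and Xavier [10] built HALA on the hyperbolic penalty of [20]. Their main result, [10, Theorem 4.1], states that limit points are Karush-Kuhn-Tucker (KKT) points. It requires differentiable data, a compact optimal set, Slater's condition and bounded level sets for all subproblems. It also assumes that *the whole primal sequence converges to a feasible point*. Later work treats nonconvex problems, using a rule for updating the penalty parameter [11] or a general multiplier framework with a weak regularity condition [2]. We know of no earlier analysis that establishes the assumption of [10] for degenerate convex problems and a fixed parameter.

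To first order, the dual step of HALA is a proximal step with a logarithmic barrier. For the exact logarithmic step, De Marchi, Malitsky and Taylor [5] prove an $O(\log k/k)$ bound on function values and show that it cannot be improved in general. Chen, Fan and So [4] prove convergence of Bregman proximal iterates for subanalytic functions and kernels with closed domain, and show that their key inequality fails for the logarithmic kernel. In our setting, those results would concern the multipliers. The primal iterates correspond to *subgradients* of the dual function.

**Removing the Assumption on the Iterates**

Assume that the optimal set $X^*$ is nonempty and compact, that Slater's condition holds, and that the first subproblem has a solution. For a fixed parameter $\tau$ and exact minimization, we prove the following.

1. For every such problem, differentiable or not, the iterates are bounded and the dual limit points are optimal. The objective error and the complementarity residual of the last iterate are $O(1/k)$. The dual gap is at most $(m+o(1))\tau/k$, and the constant $m$ is attained. Moreover,
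$$\limsup_{k\to\infty}\operatorname{dist}(x^k,X^*)\le(1+\sqrt m)^2\operatorname{diam}X^*.$$
Hence $\{x^k\}$ converges to the solution whenever it is unique (Theorem 4.1).
2. For subanalytic data, all limit points are optimal. For real analytic data, $\{x^k\}$ converges to the analytic center of $X^*$ (Theorem 4.2).
3. If at most four constraints violate strict complementarity, some limit point is optimal. If none does, all are (Theorem 4.3).
4. There is a problem satisfying the other assumptions of [10] on which, from a suitable initial multiplier, the iterates stay at distance at least $1/2$ from the feasible set (Theorem 5.1). So the assumption cannot simply be deleted.

Several ingredients come from earlier work. The dual ascent inequality is in [10], and the use of averages follows [13, 18]. Our energy function is related to the Lyapunov function of [5], and our use of rational exponents is in the spirit of [9]. Centered limits are known for the dual estimates of affine scaling in linear programming [1, 19] and for barrier trajectories [12]. The example uses convex interpolation as in [17]; see [3] for other counterexamples obtained by interpolation. The main new step is a bound on how fast the relative dual step can grow. It allows information about averages to be transferred to the last iterate.

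Section 2 fixes the assumptions. Section 3 states HALA and estimates its dual steps. Section 4 proves the convergence theorems, and Section 5 gives the example. Sections 6 and 7 contain conclusions and open questions.

## 2 Preliminaries

Let $(P)$ denote problem (1.1), with $m\ge1$ and finite-valued $f$ and $g=(g_1,\dots,g_m)$. Write $f^*$ for its optimal value and $X^*$ for its optimal set. Norms are Euclidean, and vector inequalities are componentwise. We keep two assumptions of [10].

**C1.** $X^*$ is nonempty and compact.

**C2.** There is $\hat x$ with $g_i(\hat x)>0$ for all $i$.

If one nonempty level set of a closed convex function is bounded, then all are [15, Corollary 8.7.1]. Applied to $\max\{f-f^*,-g_1,\dots,-g_m\}$, this shows that
$$\{x\mid f(x)\le a,\ g_i(x)\ge-b,\ i=1,\dots,m\}\ \text{ is compact for all }a,b\in\mathbb R.\tag{2.1}$$

For $\lambda\ge0$, the Lagrangian and the dual function are
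$$L(x,\lambda)=f(x)-\langle\lambda,g(x)\rangle,\qquad\Phi(\lambda)=\inf_xL(x,\lambda).$$
By **C2**, the maximum of $\Phi$ is $f^*$, and it is attained on a nonempty compact convex set $\Lambda^*$. Also $\lambda_ig_i(x)=0$ for all $(x,\lambda)\in X^*\times\Lambda^*$; see [15, Section 28]. For differentiable data, $X^*\times\Lambda^*$ is the set of KKT points.

We split the indices into three disjoint sets:
$$N=\{i\mid g_i(x)>0\text{ for some }x\in X^*\},\qquad B=\{i\mid\lambda_i>0\text{ for some }\lambda\in\Lambda^*\},$$
and the set $D$ of the remaining, *degenerate*, indices. By averaging, there are $x^\circ\in X^*$ and $\lambda^\circ\in\Lambda^*$ with $g_i(x^\circ)>0$ on $N$ and $\lambda_i^\circ>0$ on $B$. Thus a strictly complementary pair exists exactly when $D=\emptyset$. An *analytic center* of $X^*$ is a maximizer of $\prod_{i\in N}g_i$ over $X^*$.

### 2.1 Hyperbolic Penalty

For $\lambda,\tau>0$, the hyperbolic penalty [20] is
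$$P(y,\lambda,\tau)=-\lambda y+\sqrt{(\lambda y)^2+\tau^2}.$$
As a function of $y\in\mathbb R$, it is positive, smooth, decreasing and strictly convex.

## 3 Hyperbolic Augmented Lagrangian

The hyperbolic augmented Lagrangian is the convex function of $x$ given by
$$L_H(x,\lambda,\tau)=f(x)+\sum_{i=1}^mP(g_i(x),\lambda_i,\tau).$$
Assumption **C3** of [10] asks that its level sets be bounded for all $\lambda>0$ and $\tau>0$. Assumption **C4** of [10] asks that $\{x^k\}$ converge to a feasible point. In place of both we use the following condition, without which the algorithm cannot start.

**C3′.** For the chosen $\lambda^0$ and $\tau$, the function $L_H(\cdot,\lambda^0,\tau)$ has a minimizer.

### 3.1 Algorithm

**Step 1.** Choose $\lambda^0\in\mathbb R^m_{++}$ and $\tau>0$. Set $k=1$.

**Step 2.** Choose any $x^k\in\operatorname{argmin}_xL_H(x,\lambda^{k-1},\tau)$.

**Step 3.** Set
$$\lambda_i^k=\lambda_i^{k-1}\left(1-\frac{\lambda_i^{k-1}g_i(x^k)}{\sqrt{(\lambda_i^{k-1}g_i(x^k))^2+\tau^2}}\right),\qquad i=1,\dots,m.\tag{3.1}$$

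**Step 4.** Increase $k$ by one and return to Step 2.

We omit the stopping test in order to study the infinite sequence. Replacing $(f,g,\tau)$ by $(f/\tau,g/\tau,1)$ leaves the iterates unchanged. **In all proofs we therefore take $\tau=1$.**

### 3.2 Study of the HALA

In this subsection we assume **C1**, **C2** and **C3′**, and $\tau=1$.

**Proposition 3.1** *HALA is well defined. For every $k\ge1$, we have $\lambda^k>0$ and $x^k$ minimizes $L(\cdot,\lambda^k)$.*

*Proof.* Suppose that $\lambda^{k-1}>0$ and that $x^k$ exists. The fraction in (3.1) lies in $(-1,1)$, so $\lambda^k>0$. The derivative of $P(\cdot,\lambda_i^{k-1},1)$ at $g_i(x^k)$ is $-\lambda_i^k$. Hence $L_H(\cdot,\lambda^{k-1},1)$ and $L(\cdot,\lambda^k)$ have the same directional derivatives at $x^k$. These are nonnegative, so $x^k$ minimizes the convex function $L(\cdot,\lambda^k)$.

In particular, $\Phi(\lambda^k)$ is finite. We have
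$$L_H(x,\lambda^k,1)\ge f(x),\qquad L_H(x,\lambda^k,1)\ge\Phi(\lambda^k)+\sum_i\lambda_i^k|g_i(x)|.$$
By (2.1), the level sets of $L_H(\cdot,\lambda^k,1)$ are compact, so $x^{k+1}$ exists. ∎

Put $F=f^*-\Phi\ge0$ and $w_i^k=1/\lambda_i^k$. For $k\ge1$, define
$$F_k=F(\lambda^k),\qquad u_i^k=1-\frac{\lambda_i^k}{\lambda_i^{k-1}},\qquad\sigma_k=\|u^k\|,\qquad p_i^k=\lambda_i^kg_i(x^k).$$
By (3.1), $|u_i^k|<1$ and
$$\lambda_i^{k-1}g_i(x^k)=\frac{u_i^k}{\sqrt{1-(u_i^k)^2}},\qquad p_i^k=u_i^k\sqrt{\frac{1-u_i^k}{1+u_i^k}},\qquad w_i^k-w_i^{k-1}=w_i^ku_i^k.\tag{3.2}$$
The identity $u-u\sqrt{(1-u)/(1+u)}=2u^2/(1+u+\sqrt{1-u^2})$ gives
$$0\le u_i^k-p_i^k\le2\sigma_k^2\qquad\text{when }\sigma_k\le1/2.\tag{3.3}$$
By Proposition 3.1, for every $y\ge0$,
$$F(y)\ge f^*-L(x^k,y)=F_k+\sum_ip_i^k\Big(\frac{y_i}{\lambda_i^k}-1\Big).\tag{3.4}$$
For $y=0$, the equality in (3.4) reads
$$f(x^k)-f^*=\sum_ip_i^k-F_k.\tag{3.5}$$

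The next lemma limits the growth of the relative step $\sigma_k$.

**Lemma 3.1** *For $k\ge1$,*
$$\sigma_{k+1}^2\le F_k-F_{k+1}\le\|p^k\|\,\sigma_{k+1},\tag{3.6}$$
*and $\|p^k\|\le\sigma_k/(1-\sigma_k)$ if $\sigma_k<1$. Moreover,*
$$\sigma_j\ge\frac{\sigma_k}{1+(k-j)\sigma_k},\qquad1\le j\le k.\tag{3.7}$$

*Proof.* Apply (3.4) at the index $k+1$ with $y=\lambda^k$. By (3.2),
$$F_k-F_{k+1}\ge\sum_i\frac{(u_i^{k+1})^2}{\sqrt{1-(u_i^{k+1})^2}}\ge\sigma_{k+1}^2.$$
Applying (3.4) at the index $k$ with $y=\lambda^{k+1}$ gives $F_k-F_{k+1}\le\langle p^k,u^{k+1}\rangle$. This proves (3.6).

If $\sigma_k<1$, the square root in the formula for $p_i^k$ is at most $\sqrt{(1+\sigma_k)/(1-\sigma_k)}\le1/(1-\sigma_k)$. This gives the bound on $\|p^k\|$. Since (3.6) implies $\sigma_{k+1}\le\|p^k\|$, we obtain
$$\sigma_k\ge\frac{\sigma_{k+1}}{1+\sigma_{k+1}}.$$
The last inequality is trivially true if $\sigma_k\ge1$. Iterating it gives (3.7). ∎

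Thus $F_k$ is nonincreasing, $\sum_k\sigma_k^2<\infty$ and $p^k\to0$. Fix $k_0\ge2$ with $\sigma_k\le1/2$ for all $k\ge k_0$. For $k\ge k_0$, set
$$\gamma_k=\prod_{j\ge k}(1-2\sigma_j^2)^{-1},\qquad\Gamma_k=\sum_{j=k_0}^k\gamma_j,\qquad z^k=\frac1{\Gamma_k}\sum_{j=k_0}^k\gamma_jx^j.$$
Then $\gamma_k$ decreases to $1$, and $\Gamma_k/k\to1$.

**Proposition 3.2** *We have $F_k\to0$. The sequences $\{\lambda^k\}$, $\{z^k\}$ and $\{w^k/k\}$ are bounded. The limit points of $\{\lambda^k\}$ lie in $\Lambda^*$. Every limit point $(z,\omega)$ of $\{(z^k,w^k/k)\}$ satisfies $z\in X^*$ and $0\le\omega\le g(z)$.*

*Proof.* By (3.2) and (3.3),
$$g_i(x^j)=w_i^jp_i^j\ge(1-2\sigma_j^2)w_i^j-w_i^{j-1},\qquad j\ge k_0.$$
After multiplication by $\gamma_j$, the right side becomes $\gamma_{j+1}w_i^j-\gamma_jw_i^{j-1}$, which telescopes. By concavity, there is a constant $c$ such that
$$\Gamma_kg_i(z^k)\ge\sum_{j=k_0}^k\gamma_jg_i(x^j)\ge w_i^k-c.\tag{3.8}$$

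Let $F_\infty=\lim F_k\ge0$. By (3.5), $f(x^k)\to f^*-F_\infty$, so $\limsup f(z^k)\le f^*-F_\infty$. Together with (3.8) and (2.1), this shows that $\{z^k\}$ is bounded. Each of its limit points $z$ is feasible and has $f(z)\le f^*-F_\infty$. Hence $F_\infty=0$ and $z\in X^*$. The assertions on $w^k/k$ now follow from (3.8).

Finally, $\Phi(\lambda^1)\le\Phi(\lambda^k)\le f(\hat x)-\langle\lambda^k,g(\hat x)\rangle$, so $\{\lambda^k\}$ is bounded. Its limit points lie in $\Lambda^*$ because $F$ is lower semicontinuous. ∎

From now on, let $\kappa=(1+\sqrt m)^2$.

**Proposition 3.3** *We have $\limsup kF_k\le m$ and $\limsup k\sigma_k\le\kappa$.*

*Proof.* Let
$$\theta_k=\min_{y\in\Lambda^*}\sum_i(1-y_i/\lambda_i^k)^2.$$
Along a subsequence with $\lambda^k\to\bar\lambda\in\Lambda^*$, take $y=\bar\lambda$. Each term then either tends to $0$ or equals $1$. Hence $\limsup\theta_k\le m$.

By (3.4), $F_k\le\sqrt{\theta_k}\,\|p^k\|$. Fix $q>m$. For large $k$, Lemma 3.1 gives $F_k^2\le q\sigma_k^2$, and therefore $F_{k-1}\ge F_k+F_k^2/q$. Unless $F_k$ is eventually zero, it follows that
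$$\frac1{F_k}-\frac1{F_{k-1}}\ge\frac1{q+F_k}.$$
Summing, and letting $q\downarrow m$, proves the first claim.

Next let $1\le l<k$ and $\sigma_k>0$. By (3.6) and (3.7),
$$F_l\ge\sum_{j=l+1}^k\sigma_j^2\ge\int_0^{k-l}\frac{ds}{(\sigma_k^{-1}+s)^2}\ge\sigma_k-\frac1{k-l}.$$
Take $l=\lfloor\vartheta k\rfloor$ with $\vartheta=\sqrt m/(1+\sqrt m)$. Then $\limsup k\sigma_k\le m/\vartheta+1/(1-\vartheta)=\kappa$. ∎

## 4 Convergence Result

Our first theorem holds for all problems in the class and contains [10, Theorem 4.1].

**Theorem 4.1** *Assume **C1**, **C2** and **C3′**, and let $\{x^k\}$, $\{\lambda^k\}$ be generated by HALA.*

*(a) Both sequences are bounded, every limit point of $\{\lambda^k\}$ lies in $\Lambda^*$, and*
$$|N|\,\tau\le\liminf_{k\to\infty}k\big(f^*-\Phi(\lambda^k)\big)\le\limsup_{k\to\infty}k\big(f^*-\Phi(\lambda^k)\big)\le m\tau.$$

*(b) The last iterate satisfies*
$$\limsup_{k\to\infty}k\Big(\sum_i(\lambda_i^kg_i(x^k))^2\Big)^{1/2}\le\kappa\tau,\qquad\limsup_{k\to\infty}k\,|f(x^k)-f^*|\le(m+\kappa\sqrt m)\,\tau.$$

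*(c) For $i\notin N$, $g_i(x^k)\to0$. Every limit point of $\{x^k\}$ has the form $y+\kappa(y-z)$ with $y,z\in X^*$. In particular,*
$$\limsup_{k\to\infty}\operatorname{dist}(x^k,X^*)\le\kappa\operatorname{diam}X^*.$$

*(d) If $X^*=\{x^*\}$, then $x^k\to x^*$. For any $X^*$, if $\{x^k\}$ converges, then its limit is optimal.*

*Proof.* The claims on $\{\lambda^k\}$ and the upper bound in (a) are in Propositions 3.2 and 3.3. Put $v^k=kp^k$. By (3.3) and Proposition 3.3,
$$v^k=ku^k+O(1/k),\qquad\limsup\|v^k\|\le\kappa.\tag{4.1}$$
Together with (3.5), this proves (b).

The values $g_i(x^k)=v_i^k\,w_i^k/k$ are bounded, and $f(x^k)\to f^*$. By (2.1), $\{x^k\}$ is bounded. Thus every subsequence has a further subsequence along which $(x^k,z^k,v^k,w^k/k)\to(\bar x,z,v,\omega)$, where
$$z\in X^*,\quad f(\bar x)=f^*,\quad g_i(\bar x)=v_i\omega_i,\quad|v_i|\le\kappa,\quad0\le\omega_i\le g_i(z).\tag{4.2}$$

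For $x\in X^*$ we have $F_k\ge f^*-L(x,\lambda^k)=\sum_{i\in N}\lambda_i^kg_i(x)$. The choice $x=x^\circ$ shows that
$$\lambda_i^k=O(1/k)\quad\text{and}\quad\omega_i>0\qquad\text{for }i\in N.\tag{4.3}$$
The choice $x=z$ gives $\liminf kF_k\ge\sum_{i\in N}g_i(z)/\omega_i\ge|N|$ along the subsequence. This completes (a).

By (4.2), $|g_i(\bar x)|\le\kappa g_i(z)$ for all $i$. In particular, $g_i(\bar x)=0$ for $i\notin N$. Let $y=(\bar x+\kappa z)/(1+\kappa)$. Concavity gives $g(y)\ge0$, and convexity gives $f(y)\le f^*$. Hence $y\in X^*$ and $\bar x=y+\kappa(y-z)$. This proves (c) and the first claim in (d).

If $x^k\to\bar x$, then $z^k\to\bar x$, so $\bar x\in X^*$ by Proposition 3.2. ∎

**Remark 4.1** The bounds in (a) coincide when $|N|=m$, for example when $f$ is constant and the feasible set is compact. So the constant $m$ is sharp. Whenever $N\neq\emptyset$, the dual gap has exact order $1/k$. These are asymptotic statements about a fixed problem, and they do not conflict with the worst-case example of [5].

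By (4.2) and (4.3), the limit point $\bar x$ is optimal exactly when $v_i\ge0$ for all $i\in N$. The next three lemmas allow us to control $v^k$. They keep the assumptions of Theorem 4.1, with $\tau=1$.

Let $Q$ be a compact cube containing $\hat x$, $X^*$ and all the $x^k$. Define
$$G(y)=\max_{x\in Q}\big(f^*-L(x,y)\big),\qquad y\ge0.$$
This function is convex and continuous, $0\le G\le F$, and $G(\lambda^k)=F_k$. Its level sets are compact, because $\hat x\in Q$. Inequality (3.4) remains true with $G(y)$ in place of $F(y)$.

**Lemma 4.1** *There is a constant $C$ such that, for all $y\ge0$ and $k\ge k_0$,*
$$\langle y,w^k\rangle\le C\big(\|y\|+kG(y)+\log k\big).$$

*Proof.* We have $\langle y,g(x^j)\rangle\le G(y)+f(x^j)-f^*$, and $f(x^j)-f^*=O(1/j)$. Multiply by $\gamma_j$, sum over $k_0\le j\le k$, and use (3.8). ∎

**Lemma 4.2** *For $\alpha\in\mathbb R^m_+$, let $E_k=kF_k-\sum_i\alpha_i\log(k^{\alpha_i}\lambda_i^k)$. Then*
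$$E_k-E_{k-1}\le\frac1k\Big(kF_k-\langle\alpha,v^k\rangle-\|v^k-\alpha\|^2\Big)+O(k^{-2}).$$

*Proof.* By (3.6) and (4.1),
$$kF_k-(k-1)F_{k-1}\le F_k-(k-1)\sigma_k^2=F_k-\frac{\|v^k\|^2}k+O(k^{-2}).$$
The increment of $\log(k^{\alpha_i}\lambda_i^k)$ is
$$\alpha_i\log\frac k{k-1}+\log(1-u_i^k)=\frac{\alpha_i-v_i^k}k+O(k^{-2}).$$
Combine these relations and complete the square. ∎

**Lemma 4.3** *If $\sum_k\|v^k-\alpha\|^2/k<\infty$ for some $\alpha\in\mathbb R^m$, then $v^k\to\alpha$ and $kF_k\to\|\alpha\|^2$.*

*Proof.* By (4.1), the series also converges with $ku^k$ in place of $v^k$. Let $v^k\to v$ along a subsequence, and fix $r>1$. In the next two paragraphs, limits are taken along this subsequence.

The sum of $1/j$ over $k/r\le j\le k$ tends to $\log r>0$. We can therefore choose $j=j(k)$ in this range with $ju^j\to\alpha$. By (3.7),
$$j\sigma_j\ge\frac{k\sigma_k}{r+(r-1)k\sigma_k}.$$
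Passing to the limit, and then letting $r\downarrow1$, gives $\|v\|\le\|\alpha\|$.

Now let $l=\lfloor rk\rfloor$. By the Cauchy-Schwarz inequality, $\sum_{k<j\le l}\|ju^j-\alpha\|/j\to0$. Since $\{ju^j\}$ is bounded, it follows that
$$\frac{\lambda_i^l}{\lambda_i^k}=\prod_{k<j\le l}(1-u_i^j)\to r^{-\alpha_i},\qquad k\sum_{k<j\le l}\sigma_j^2\to\|\alpha\|^2\Big(1-\frac1r\Big).$$
By (3.6), and by (3.4) with $y=\lambda^l$,
$$k\sum_{k<j\le l}\sigma_j^2\le k(F_k-F_l)\le\sum_iv_i^k\Big(1-\frac{\lambda_i^l}{\lambda_i^k}\Big).$$
Pass to the limit, divide by $r-1$, and let $r\downarrow1$. We obtain $\|\alpha\|^2\le\langle v,\alpha\rangle$.

The two inequalities give $\|v-\alpha\|^2\le\|v\|^2-\|\alpha\|^2\le0$. As $\{v^k\}$ is bounded, $v^k\to\alpha$. Then (3.6) gives $k^2(F_k-F_{k+1})\to\|\alpha\|^2$. Summing the tail proves $kF_k\to\|\alpha\|^2$. ∎

A function is *subanalytic* if its graph is subanalytic. Real analytic functions and semialgebraic functions are examples. We use two facts from [6, 7].

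- The globally subanalytic sets include all semialgebraic sets and all bounded subanalytic sets. Any set defined from them by a first-order formula is again globally subanalytic.
- A globally subanalytic function $h:[1,\infty)\to\mathbb R$ either vanishes for all large $r$, or satisfies $h(r)\sim cr^a$ as $r\to\infty$, with $c\ne0$ and $a\in\mathbb Q$.

**Theorem 4.2** *Assume **C1**, **C2** and **C3′**, and let $f,g_1,\dots,g_m$ be subanalytic.*

*(a) Every limit point of $\{(x^k,\lambda^k)\}$ lies in $X^*\times\Lambda^*$.*

*(b) There are rational numbers $\alpha_i\in[0,1]$, with $\alpha_i=1$ for $i\in N$, such that*
$$k\lambda_i^kg_i(x^k)\to\alpha_i\tau,\qquad k\big(f^*-\Phi(\lambda^k)\big)\to\|\alpha\|^2\tau.$$

*(c) If $f,g_1,\dots,g_m$ are real analytic, then $X^*$ has a unique analytic center, and the whole sequence $\{x^k\}$ converges to it.*

*Proof.* Since $Q$ is compact and the data are continuous, $G$ is globally subanalytic.

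*Step 1: the exponents.* For $r\ge1$, define
$$a_i(r)=\max\{y_i\mid y\ge0,\ G(y)\le1/r\}.$$
This function is positive, nonincreasing and globally subanalytic. Hence $a_i(r)\sim c_ir^{-\alpha_i}$, with $c_i>0$ and rational $\alpha_i\ge0$.

Fix $M\ge\max\{1,\sup_kkF_k\}$. If $y\ge0$ and $G(y)\le M/r$, then $G\le1/r$ at the point $y/M+(1-1/M)\lambda^\circ$. Therefore
$$y_i\le Ma_i(r).\tag{4.4}$$

Put $\mu_i^k=k^{\alpha_i}\lambda_i^k$. Apply (4.4) to $y=\lambda^k$, and apply Lemma 4.1 to a maximizer defining $a_i(k)$. This gives
$$\mu_i^k=O(1),\qquad1/\mu_i^k=O(\log k).\tag{4.5}$$
The first bound and $w^k=O(k)$ imply $\alpha_i\le1$. The second bound and (4.3) imply $\alpha_i=1$ for $i\in N$.

*Step 2: rescaled epigraphs.* Write $r^{-\alpha}\mu$ for the vector with entries $r^{-\alpha_i}\mu_i$, and set
$$K_r=\{(\mu,s)\mid\mu\ge0,\ rG(r^{-\alpha}\mu)\le s\le M\},\qquad r\ge1.$$
These sets are nonempty, compact and convex, and they form a globally subanalytic family. By (4.4), they lie in a fixed ball.

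In each fixed direction, the support function of $K_r$ is a bounded globally subanalytic function of $r$, so it converges as $r\to\infty$. The support functions have a common Lipschitz constant. The convergence is therefore uniform on the unit sphere. With $d_H$ the Hausdorff distance, this means that
$$\delta(r)=\sup_{r'\ge r}d_H(K_r,K_{r'})\to0.$$
The function $\delta$ is globally subanalytic. Hence $\delta(r)=O(r^{-2\varepsilon})$ for some $\varepsilon>0$.

*Step 3: an approximate Euler inequality.* Let $\eta=k^{-\varepsilon}$ and $r=(1+\eta)k$. Since $(\mu^k,kF_k)\in K_k$, there is $(\mu',s')\in K_r$ at distance $O(\eta^2)$ from this point. Put $y=r^{-\alpha}\mu'$. Then
$$kG(y)\le\frac{s'}{1+\eta}=(1-\eta)kF_k+O(\eta^2),$$
and, by (4.5),
$$\frac{y_i}{\lambda_i^k}=(1+\eta)^{-\alpha_i}\frac{\mu_i'}{\mu_i^k}=1-\alpha_i\eta+O(\eta^2\log k).$$
Insert these relations into (3.4), written for $G$ and multiplied by $k$. After cancelling $kF_k$ and dividing by $\eta$, we obtain
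$$kF_k-\langle\alpha,v^k\rangle\le O(k^{-\varepsilon}\log k).$$

By (4.5), the energy $E_k$ is bounded below. Summing the inequality of Lemma 4.2 now gives $\sum_k\|v^k-\alpha\|^2/k<\infty$. Lemma 4.3 proves (b). In (4.2) we thus have $g_i(\bar x)=\omega_i>0$ for $i\in N$, and $g_i(\bar x)=0$ otherwise. This proves (a).

*Step 4: analytic data.* Let $\bar x$ be a limit point as in (4.2), take $x\in X^*$, and put $d=x-\bar x$. The functions $f$ and $g_i$, $i\notin N$, are constant on the segment $[\bar x,x]$. By analyticity, they are constant on the line containing it. A finite convex function that is constant on a line is constant on every parallel line [15, Corollary 8.6.1]. Hence $L(x^k+d,\lambda^k)\ge L(x^k,\lambda^k)$ reduces to
$$\sum_{i\in N}\lambda_i^k\big(g_i(x^k+d)-g_i(x^k)\big)\le0.$$
Along the subsequence, $k\lambda_i^k\to1/g_i(\bar x)$ for $i\in N$. Multiplying by $k$ and passing to the limit gives
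$$\sum_{i\in N}\frac{g_i(x)}{g_i(\bar x)}\le|N|.$$
By the arithmetic-geometric mean inequality, $\bar x$ is an analytic center.

The analytic centers form a convex set. By strict concavity of the logarithm, each $g_i$ with $i\in N$ is constant on this set, and so are $f$ and the other constraints. If there were two centers, analyticity would put the whole line through them in $X^*$, contrary to **C1**. The bounded sequence $\{x^k\}$ therefore has a single limit point. ∎

For general data, we can still control the limit points when few constraints are degenerate.

**Theorem 4.3** *Assume **C1**, **C2** and **C3′**. If $|D|\le4$, then at least one limit point of $\{x^k\}$ is optimal. If $D=\emptyset$, then all are.*

*Proof.* Let $\alpha_i=1$ for $i\in N$ and $\alpha_i=0$ otherwise. By (4.3), $E_k$ is bounded below. So is
$$H_k=\sum_{i\in B}(\lambda_i^\circ w_i^k-\log w_i^k).$$
Lemma 4.1 with $y=\lambda^\circ$ gives $w_i^k=O(\log k)$ for $i\in B$. By (3.2) and (3.3),
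$$H_k-H_{k-1}=\sum_{i\in B}p_i^k(\lambda_i^\circ w_i^k-1)+O(k^{-2}\log k).$$
By (3.4) with $y=\lambda^\circ$, the sum on the right is at most $\sum_{i\in N\cup D}p_i^k-F_k$. Adding the inequality of Lemma 4.2, we get
$$(E_k+H_k)-(E_{k-1}+H_{k-1})\le\frac1k\Big(\sum_{i\in D}v_i^k-\|v^k-\alpha\|^2\Big)+O(k^{-2}\log k).\tag{4.6}$$

Since $t-t^2\le1/4$, the expression in parentheses on the right is at most $|D|/4-\sum_{i\in N}(v_i^k-1)^2$. As $E_k+H_k$ is bounded below and $\sum_k1/k$ diverges,
$$\liminf_{k\to\infty}\sum_{i\in N}(v_i^k-1)^2\le\frac{|D|}4.$$
If $|D|\le4$, some subsequence in (4.2) therefore has $v_i\ge0$ for all $i\in N$. The corresponding $\bar x$ is optimal.

If $D=\emptyset$, summing (4.6) gives the hypothesis of Lemma 4.3. Then $v_i=1$ for $i\in N$ along every subsequence, and all limit points are optimal. ∎

**Remark 4.2** For differentiable data, $\nabla_xL(x^k,\lambda^k)=0$ at every step, and the complementarity residual tends to zero. If some limit point is feasible, a stopping test on the KKT residual is therefore passed after finitely many steps, for any positive tolerance. This is always so when $m\le5$, since then either $N=\emptyset$ or $|D|\le4$.

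## 5 Illustration: A Problem with No Feasible Limit Point

We now show that **C4** does not follow from the other assumptions of [10]. In the example, three coordinates oscillate. The remaining coordinates supply enough curvature to keep the objective convex.

### 5.1 Test Problem

For $r\ge1$, let
$$W_i(r)=r\Big(1+\tfrac12\sin\big(6\log r+\tfrac{2\pi i}3\big)\Big)\quad(i=1,2,3),\qquad W_i(r)=\sqrt r\quad(4\le i\le m).$$
For large $r$, define
$$U_i(r)=1-\frac{W_i(r-1)}{W_i(r)},\qquad V_i(r)=\big(W_i(r)-W_i(r-1)\big)\sqrt{\frac{1-U_i(r)}{1+U_i(r)}}.$$
Direct differentiation gives $U_i=O(r^{-1})$ and $U_i'=O(r^{-2})$. It also gives
$$V_i=W_i'+O(r^{-1}),\quad V_i'=O(r^{-1})\qquad(i\le3),$$
$$V_i=O(r^{-1/2}),\quad V_i'=-\tfrac14r^{-3/2}+O(r^{-5/2})\qquad(i\ge4).$$

For $i\le3$, the function $W_i'-1$ is a sinusoid in $6\log r$ with amplitude $\sqrt{37}/2$. The three phases differ by $2\pi/3$, so
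$$\min_{i\le3}W_i'(r)\le1-\frac{\sqrt{37}}4<-\frac12.$$

Define the curves $\xi_i(s)=V_i(s^{-2})$ and $\ell_i(s)=1/W_i(s^{-2})$. By the estimates above, there are $s_0,C>0$, independent of $m$, such that on $(0,s_0]$ both curves are well defined and
$$\min_{i\le3}\xi_i(s)\le-\tfrac12,\tag{5.1}$$
$$|\xi_i(s)|\le C,\quad|\xi_i'(s)|\le C/s,\quad|\ell_i'(s)|\le Cs\qquad(i\le3),\tag{5.2}$$
$$|\xi_i(s)|\le C,\quad\xi_i'(s)\ge\tfrac14,\quad\ell_i(s)=s\qquad(i\ge4).\tag{5.3}$$

For $i\le3$, (5.2) yields a constant $A$, independent of $m$, with
$$|\xi_i(t)-\xi_i(s)|\,|\ell_i'(t)|\le A|t-s|,\qquad s,t\in(0,s_0].\tag{5.4}$$
Indeed, if $s/2\le t\le2s$, use the bound on $\xi_i'$. Otherwise, use the bound on $\xi_i$ and the inequality $t\le2|t-s|$.

Let $\Psi(s)=\int_0^s\langle\xi(\rho),\ell'(\rho)\rangle\,d\rho$. By (5.3) and (5.4), for either order of $s$ and $t$,
$$\Psi(t)-\Psi(s)-\langle\xi(s),\ell(t)-\ell(s)\rangle=\int_s^t\langle\xi(\rho)-\xi(s),\ell'(\rho)\rangle\,d\rho\ge\Big(\frac{m-3}4-3A\Big)\frac{(t-s)^2}2.$$
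Take any $m>3+12A$. Since $\ell$ is Lipschitz continuous, there is $c>0$ such that
$$\Psi(t)\ge\Psi(s)+\langle\xi(s),\ell(t)-\ell(s)\rangle+\frac c2\|\ell(t)-\ell(s)\|^2,\qquad s,t\in(0,s_0].\tag{5.5}$$

Define, for $y\in\mathbb R^m$,
$$h(y)=\sup_{0<s\le s_0}\Big\{\Psi(s)+\langle\xi(s),y-\ell(s)\rangle+\frac c2\|y-\ell(s)\|^2\Big\},$$
and let $f=h^*$ be its convex conjugate.

**Problem 5.1** Minimize $f(x)$ over $x\in\mathbb R^m$ subject to $g_i(x)=x_i\ge0$, $i=1,\dots,m$.

### 5.2 Results

**Theorem 5.1** *For every sufficiently large $m$, Problem 5.1 has a convex objective with a Lipschitz continuous gradient, and it satisfies **C1**, **C2** and **C3**. With $\tau=1$ and $\lambda^0=\ell(s_0)$, the HALA sequence is uniquely determined, and*
$$\min_ig_i(x^k)\le-\tfrac12\qquad\text{for every }k\ge1.$$
*In particular, no limit point of $\{x^k\}$ is feasible.*

*Proof.* The functions $\Psi$, $\xi$ and $\ell$ are bounded. Hence $h$ is finite and $c$-strongly convex, and $h(y)\le C'(1+\|y\|^2)$ for some $C'>0$. It follows that $f$ is finite and convex, that $\nabla f$ is $(1/c)$-Lipschitz, and that
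$$f(x)\ge\frac{\|x\|^2}{4C'}-C'.$$
This gives **C1**, and also **C3** because $L_H\ge f$. Condition **C2** is clear.

By (5.5), $h(\ell(s))=\Psi(s)$. The definition of $h$ then gives $\xi(s)\in\partial h(\ell(s))$, that is,
$$\nabla f(\xi(s))=\ell(s).$$

Put $r_k=s_0^{-2}+k$, $x^k=\xi(r_k^{-1/2})$ and $\lambda^k=\ell(r_k^{-1/2})$. For $k\ge1$, the definitions of $U_i$ and $V_i$ give
$$\frac{\lambda_i^k}{\lambda_i^{k-1}}=1-U_i(r_k),\qquad\lambda_i^{k-1}x_i^k=\frac{U_i(r_k)}{\sqrt{1-U_i(r_k)^2}}.$$
Thus (3.1) holds. Consequently,
$$\nabla_xL_H(x^k,\lambda^{k-1},1)=\nabla f(x^k)-\lambda^k=0.$$
The function $L_H(\cdot,\lambda^{k-1},1)$ is strictly convex, so $x^k$ is its only minimizer. By induction, these are the HALA iterates, and (5.1) completes the proof. ∎

The scaling of Section 3.1 gives such an example for every $\tau>0$.

## 6 Conclusions

All of the following statements are under **C1**, **C2** and **C3′**.

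- HALA has bounded iterates, optimal dual limit points, and $O(1/k)$ last-iterate errors in the objective and in complementarity.
- Assumption **C4** of [10] holds automatically when the solution is unique or the data are real analytic.
- For subanalytic data, or under strict complementarity, the conclusion of [10, Theorem 4.1] holds without **C4**.
- Without any further hypothesis, that conclusion can fail at every limit point. Only constraints that are inactive at some solution can remain violated.

## 7 Future Work

- The largest value of $|D|$ that guarantees an optimal limit point is at least four, and Theorem 5.1 shows that it is finite. We have not determined it.
- Our example has a Lipschitz gradient. We do not know whether all limit points can be infeasible for $C^\infty$ data.
- We have not proved that the whole multiplier sequence converges when $\Lambda^*$ is not a singleton, and we have not treated inexact subproblems.
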